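\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Fr}{Fr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{{\bf A Sharp Rank Bound on Scenario Tests for Robust Solutions to Multi-Objective Linear Programs}}
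\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the objective matrix of a multi-objective linear program moves along a segment in a direction $uv^{\top}$ with $u$ non-negative, weak efficiency at the two endpoints implies weak efficiency on the whole segment. We determine how far such a reduction of scenarios can go at higher rank. For a compact convex set of perturbations, we consider the closed subsets on which it suffices to test weak efficiency, whatever the nominal matrix and the feasible set. We prove that, if any two distinct perturbations differ by a matrix of rank at least $r$, then every such proper subset has positive $(r-1)$-dimensional Hausdorff measure. The exponent rises to $r$ if no difference of rank $r$ has a nonzero non-negative vector in its range. We then show that both bounds are attained at every rank, and that for polytopes they also bound the number of scenarios in approximate tests. An ordered extension, for real matrices, of the Bre\v{s}ar--\v{S}emrl theorem on locally linearly dependent operators follows as a special case.
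\end{abstract}

\section{Introduction}

Consider the family of multi-objective linear programs
\begin{equation*}
(P_{C})\quad \text{V-}\min\left\{(\overline{C}+C)x : x\in X\right\},\qquad C\in\U .
\end{equation*}
Here $\overline{C}$ is a nominal $m\times n$ objective matrix, and the perturbation $C$, called a \emph{scenario}, ranges over a compact convex set $\U\subset\R^{m\times n}$. The constraints are imposed for all data in given sets $\mathcal{V}_j\subset\R^{n+1}$, so that
\begin{equation*}
X=\{x\in\R^n: a_j^{\top}x\geq b_j,\ \forall (a_j,b_j)\in\mathcal{V}_j,\ j\in J\}.
\end{equation*}
A point $\overline{x}\in X$ is \emph{weakly efficient} for $(P_C)$ if no $x\in X$ is strictly better in every objective. It is a \emph{robust weakly efficient solution} \cite{GJLV} if this holds for each $C\in\U$. Such solutions are also called highly robust \cite{IS}.

This definition involves a continuum of problems, and one would like to examine only a few of them. Goberna, Jeyakumar, Li and Vicente-P\'erez \cite[Theorem 7]{GJLV} proved that two are enough when
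\begin{equation}\label{rankone}
\U=\{\rho uv^{\top}:\rho\in[0,1]\},\qquad u\in\R^m_+,\ v\in\R^n,
\end{equation}
namely those with $\rho=0$ and $\rho=1$. Their numerical tests for box, norm and ellipsoidal constraint uncertainty all rest on this reduction. They also showed that it can fail when $u$ has entries of both signs \cite[Example 8]{GJLV}. The model \eqref{rankone} comes from Georgiev, Luc and Pardalos \cite{GLP}, who treated efficient solutions under deterministic constraints.

Further reductions were obtained by Ide and Sch\"obel \cite{IS} for objective-wise uncertainty, where the objectives vary independently of each other. Sufficient subsets of scenarios for scalar robust problems are studied in \cite{FGK}. In the negative direction, Hlad\'{\i}k \cite{Hl} proved that testing efficiency for all matrices with interval entries is co-NP-complete. Boveroux, Carvalho, Lodi and Louveaux \cite{BCLL} proved NP-completeness results for linear programs whose constraint matrix depends on one scalar parameter. These hardness results do not tell us, for a given set $\U$, how many scenarios can be discarded.

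We call a subset of $\U$ a \emph{test set} if weak efficiency on it implies robust weak efficiency for all $\overline{C}$, $X$ and $\overline{x}$, as is the case for the endpoints of \eqref{rankone}. Three questions arise:

\begin{itemize}
\item[I.] (\emph{The role of the rank}) Can a suitably shaped uncertainty set have a finite, or low-dimensional, test set without containing directions of low rank?
\item[II.] (\emph{The role of the sign}) What replaces the condition $u\in\R^m_+$ at higher rank, and what is lost without it?
\item[III.] (\emph{Optimal tests}) For which uncertainty sets can one exhibit test sets of the least possible dimension?
\end{itemize}

We address them by means of one integer. The \emph{trade-off rank} of a nonzero matrix is its rank, lowered by one if its range contains a nonzero non-negative vector. It vanishes exactly for the nonzero directions allowed in \eqref{rankone}. Let $\U$ have dimension $k\geq1$, and let $q$ be the least trade-off rank of a difference of two distinct scenarios. Our main result, Theorem \ref{main}, states that \emph{every closed test set other than $\U$ has positive $q$-dimensional Hausdorff measure}, and that there is no such set if $k\leq q$. It needs no regularity of $\U$ beyond compactness and convexity. For every $k$ and $q$ we construct polytopes with test sets of dimension exactly $\min\{k,q\}$, so the bound cannot be raised.

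The closest rank bound that we know of comes from operator theory. Bre\v{s}ar and \v{S}emrl \cite{BS}, following work of Amitsur and of Aupetit, proved the following (see also \cite[Theorem 3.3]{dSP}): if each vector is annihilated by some nonzero member of a $k$-dimensional space of operators, then the space contains a nonzero operator of rank less than $k$. For real matrices, this is contained in the case $k\leq q$ of our theorem (Corollary \ref{lld}). When $k>q$, our bound does not deteriorate as the number of uncertain parameters grows.

\section{Test Sets and Trade-off Rank}\label{sec:2}

In this section we describe test sets geometrically and collect the known results that we use. For $y,z\in\R^m$, the relations $y\leqq z$ and $y<z$ are componentwise, and $y$ is \emph{positive} if $y>0$. The vector of ones is $\one$, the closed Euclidean unit ball of $\R^q$ is $\B_q$, and the range of a matrix $D$ is $\rge D$. For a set $F$ of matrices we put $Fd:=\{Cd:C\in F\}$ and $F^{\top}\lambda:=\{C^{\top}\lambda:C\in F\}$.

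The relative interior and relative boundary of a convex set are denoted by $\ri$ and $\rbd$. The tangent cone $\Tan(K,y)$ of a closed convex set $K$ at $y\in K$ is the closure of $\R_+(K-y)$. For a closed convex cone $G$ we write
\[
\lin G:=G\cap(-G),\qquad G^*:=\{\lambda:\lambda^{\top}g\geq0\ \ \forall g\in G\}.
\]
Finally, $\Hs^j$ is the $j$-dimensional Hausdorff outer measure, so $\Hs^0$ counts points. Linear images of $\Hs^j$-null sets are $\Hs^j$-null, and an $\Hs^j$-null set is $\Hs^i$-null for all $i\geq j$.

\begin{definition}[Test set]
A set $\T\subset\U$ is a \emph{test set} for $\U$ if, for all $\overline{C}$, $X$ and $\overline{x}\in X$, weak efficiency of $\overline{x}$ for every $(P_T)$ with $T\in\T$ implies its weak efficiency for every $(P_C)$ with $C\in\U$.
\end{definition}

\begin{lemma}\label{test}
A closed set $\T\subset\U$ is a test set if and only if
\begin{equation}\label{dom}
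\U d\subset\T d+\R^m_+\quad\text{for all }d\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{dom}, and let $(\overline{C}+C)d<0$ with $C\in\U$, $x\in X$ and $d=x-\overline{x}$. Any $T\in\T$ with $Td\leqq Cd$ satisfies $(\overline{C}+T)d<0$. So $\T$ is a test set.

Conversely, let $\T$ be a test set, $C\in\U$, $d\neq0$ and $\eps>0$. Let $X$ be the segment $[0,d]$, let $\overline{x}=0$, and choose $\overline{C}$ with $\overline{C}d=-Cd-\eps\one$. Then $\overline{x}$ is not weakly efficient for $(P_C)$. Hence some $T\in\T$ satisfies $(\overline{C}+T)d<0$, that is, $Td<Cd+\eps\one$. Letting $\eps\downarrow0$ and using the compactness of $\T$, we obtain \eqref{dom} for $d\neq0$. In particular $\T\neq\emptyset$, which settles the case $d=0$.
\end{proof}

\begin{remark}\label{fixed}
A single nominal matrix may already force \eqref{dom}. Suppose that $\overline{C}$ maps $\{z:\U z=\{0\}\}$ onto $\R^m$, as happens when each objective has a variable of its own with a nonzero, unperturbed coefficient. In the proof above we can then keep $\overline{C}$ fixed and take $X=[0,d+z]$, where $\U z=\{0\}$ and $\overline{C}(d+z)=-Cd-\eps\one$. In this situation our lower bound also applies to test sets designed for that one matrix $\overline{C}$.
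\end{remark}

The following four facts are classical.

\begin{lemma}\label{tools}
\begin{itemize}
\item[\rm(a)] {\rm(Stiemke \cite{St})} A linear subspace $R\subset\R^m$ is orthogonal to some positive vector if and only if $R\cap\R^m_+=\{0\}$.
\item[\rm(b)] {\rm(Eilenberg; see \cite[Theorem 7.7]{Ma})} Let $A$ be a subset of a Euclidean space with $\Hs^a(A)=0$, and let $h:A\to\R^b$ be Lipschitz, where $0\leq b<a$. Then $\Hs^{a-b}(h^{-1}(z))=0$ for almost every $z\in\R^b$.
\item[\rm(c)] {\rm(Fort \cite{Fo})} An upper semicontinuous map from a nonempty open subset of a Euclidean space to the nonempty compact subsets of $\R^n$ is continuous, in the Hausdorff metric, at some point.
\item[\rm(d)] {\rm(Anderson and Klee \cite{AK})} For a compact convex set $F$ in a Euclidean space and an integer $j\geq0$, the set $\{C\in F:\dim\lin\Tan(F,C)<j\}$ is $\Hs^j$-null.
\end{itemize}
\end{lemma}

\begin{definition}[Trade-off rank]
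For a nonzero matrix $D\in\R^{m\times n}$, let
\begin{equation}\label{tau}
\tau(D):=\max_{\lambda>0}\,\dim(\rge D\cap\lambda^{\perp})=
\begin{cases}
\rank D & \text{if }\rge D\cap\R^m_+=\{0\},\\
\rank D-1 & \text{otherwise.}
\end{cases}
\end{equation}
If $\dim\U\geq1$, let $\tau(\U):=\min\{\tau(C-C'):C,C'\in\U,\ C\neq C'\}$.
\end{definition}

The two expressions in \eqref{tau} agree by Lemma \ref{tools}(a). Since $\U$ is convex, $\tau(\U)$ is also the minimum of $\tau$ over the nonzero elements of $\spn(\U-\U)$.

\section{Objective Matrix Uncertainty of Arbitrary Rank}\label{sec:3}

In this section we prove the lower bound by a descent. Starting from a test set that is too small, we fix a direction $d$, keep only the scenarios that produce one efficient outcome $y$, and replace the ordering cone by the tangent cone at $y$. For a suitable $y$, each dimension gained by the lineality space of the cone is matched by a dimension lost by the test set. When no further step is possible, the remaining scenarios must differ by matrices of low trade-off rank.

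The three lemmas below concern a fixed integer $q\geq1$. We first need a way of saying that an efficient frontier has dimension less than $q$ which survives passage to a limit.

Let $K\subset\R^m$ be a nonempty closed convex set, with metric projection $\Pi_K$. Its \emph{front} $\Fr K$ is the set of points at which $y\mapsto\lambda^{\top}y$ attains its minimum over $K$ for some $\lambda>0$. In particular, $\Pi_K(w)\in\Fr K$ whenever $\Pi_K(w)>w$. We call $K$ \emph{thick} if there are a continuous map $\phi:\B_q\to\R^m$ and an affine map $\ell:\R^m\to\R^q$ such that
\begin{equation}\label{thick}
\Pi_K(\phi(t))>\phi(t)\quad\text{and}\quad\|\ell(\Pi_K(\phi(t)))-t\|<\tfrac12\qquad\text{for all }t\in\B_q.
\end{equation}
Otherwise $K$ is \emph{thin}.

\begin{lemma}[Thin sets]\label{thin}
\begin{itemize}
\item[\rm(i)] If $\Hs^q(\Fr K)=0$, then $K$ is thin.
\item[\rm(ii)] If $K$ is thin and $\lambda>0$, then the set of minimizers of $\lambda^{\top}y$ over $K$ has dimension less than $q$.
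\item[\rm(iii)] Translates, positive multiples and nonempty Painlev\'e--Kuratowski limits of thin sets are thin. In particular, tangent cones of thin sets are thin.
\item[\rm(iv)] Let $G$ be a thin closed convex cone containing a linear subspace $W$ with $\dim W\geq q-1$. If $G^*$ contains a positive vector, then it contains all positive vectors of $W^{\perp}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Assume \eqref{thick} and let $\|z\|\leq\frac12$. The map $t\mapsto z+t-\ell(\Pi_K(\phi(t)))$ sends $\B_q$ into itself, so it has a fixed point by Brouwer's theorem. Thus $\frac12\B_q\subset\ell(\Fr K)$, and $\Hs^q(\Fr K)>0$.

(ii) Otherwise there is an injective affine map $\iota$ sending $\B_q$ into the set of minimizers. Then \eqref{thick} holds with $\phi=\iota-\lambda$ and with $\ell$ an affine left inverse of $\iota$.

(iii) Translations and dilations can be absorbed into $\phi$ and $\ell$. If $K_i\to K$, then $\Pi_{K_i}\to\Pi_K$ pointwise \cite[Proposition 4.9]{RW}. The convergence is uniform on compact sets because projections are nonexpansive. So a pair $(\phi,\ell)$ satisfying \eqref{thick} for $K$ also does so for $K_i$ when $i$ is large. Finally, $\Tan(K,y)$ is the limit of $(K-y)/\eps$ as $\eps\downarrow0$.

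(iv) Let $A$ be the convex set of positive vectors in $W^{\perp}$. As $G^*\subset W^{\perp}$, the set $A\cap G^*$ is nonempty, and it is closed in $A$. Let $\mu\in A\cap G^*$. By (ii), the cone $G\cap\mu^{\perp}\supset W$ has dimension at most $q-1$, so it equals $W$. Hence $\mu^{\top}g>0$ for all unit vectors $g\in G\cap W^{\perp}$. By compactness the same holds for all vectors near $\mu$. Since $G=W+(G\cap W^{\perp})$, the set $A\cap G^*$ is open in $A$, and so it equals $A$.
\end{proof}

We next describe the objects on which the descent acts. Fix a closed set $\T\subset\U$. Let $F\subset\U$ be compact and convex, and let $G\supset\R^m_+$ be a closed convex cone whose dual $G^*$ contains a positive vector. Put
\begin{gather*}
W:=\lin G,\qquad s:=\dim W,\qquad K(d):=Fd+G,\\
L:=\spn(F-F),\qquad Z:=\{d\in\R^n:Ld\subset W\}.
\end{gather*}
We call the pair $(F,G)$ \emph{admissible} if
\begin{itemize}
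\item[(A1)] $F\not\subset\T$;
\item[(A2)] $Fd\subset(F\cap\T)d+G$ for all $d\in\R^n$;
\item[(A3)] $s<q$ and $\Hs^{q-s}(F\cap\T)=0$;
\item[(A4)] $K(d)$ is thin for all $d\in\R^n$.
\end{itemize}
For such a pair, and for $w\in\R^m$ and $d\in\R^n$, define
\begin{gather*}
y(w,d):=\Pi_{K(d)}(w),\qquad \lambda(w,d):=y(w,d)-w\in G^*,\\
\Phi(w,d):=\{C\in F:y(w,d)\in Cd+G\}.
\end{gather*}
The maps $y$ and $\lambda$ are continuous, because $K(d)$ depends continuously on $d$. The set $\Phi(w,d)$ is nonempty, compact and convex.

The cone $G^*$ spans $W^{\perp}$, lies in $\R^m_+$ and contains a positive vector. So every $\lambda\in\ri G^*$ is positive and satisfies $G\cap\lambda^{\perp}=W$. If $y(w,d)=Cd+g$ with $C\in F$ and $g\in G$, then $\lambda(w,d)^{\top}g=0$, since $Cd\in K(d)$. Therefore
\begin{equation}\label{fibre}
\lambda(w,d)\in\ri G^*\ \Longrightarrow\ \Phi(w,d)=\{C\in F:Cd\in y(w,d)+W\}.
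\end{equation}
Also, if $\mu\in G^*$, $z\in W$ and $C$ minimizes $\mu^{\top}Cd$ over $F$, then $Cd+z$ minimizes $\mu^{\top}y$ over $K(d)$. In that case
\begin{equation}\label{lift}
w=Cd+z-\mu\ \Longrightarrow\ \lambda(w,d)=\mu\ \text{ and }\ C\in\Phi(w,d).
\end{equation}

\begin{lemma}[Descent]\label{descent}
Let $(F,G)$ be admissible. Suppose that there are $d\notin Z$ and a nonempty open set $O\subset\R^m$ such that
\begin{equation}\label{open}
\lambda(w,d)\in\ri G^*\quad\text{and}\quad\Phi(w,d)\not\subset\T\qquad\text{for all }w\in O.
\end{equation}
Then there is an admissible pair $(F',G')$ with $\dim F'<\dim F$.
\end{lemma}

\begin{proof}
Write $K=K(d)$, $y(w)=y(w,d)$ and $W_w=\lin\Tan(K,y(w))$. Then $W\subset W_w$ and $\lambda(w,d)\perp W_w$. Choose $w_0\in O$ maximizing $j:=\dim W_{w_0}$. By (A4) and Lemma \ref{thin}(ii),(iii), we have $j<q$. Let $\pi$ be the orthogonal projection onto the $(j-s)$-dimensional space $E:=W_{w_0}\cap W^{\perp}$.

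We claim that $\pi y(O)$ contains a neighbourhood of $\pi y(w_0)$ in $E$. This is trivial if $E=\{0\}$. Otherwise let $0\neq t\in E$. If $y(w_0+t)=y(w_0)$, then both $\lambda(w_0,d)$ and $\lambda(w_0,d)-t$ are orthogonal to $E$, which is impossible. Since projections are firmly nonexpansive,
\[
t^{\top}\big(\pi y(w_0+t)-\pi y(w_0)\big)\geq\|y(w_0+t)-y(w_0)\|^2>0 .
\]
Take a closed ball $B\subset E$ about the origin with $w_0+B\subset O$. For $z\in E$ close to $\pi y(w_0)$, the field $t\mapsto\pi y(w_0+t)-z$ points strictly outwards on the boundary of $B$. By Brouwer's theorem it has a zero in $B$, which proves the claim.

Apply Lemma \ref{tools}(b) and (A3) to the map $C\mapsto\pi Cd$ from $F\cap\T$ to $E$. In view of the claim, we find $w\in O$ such that $y:=y(w)$ satisfies
\begin{equation}\label{slice}
\Hs^{q-j}\big(\{C\in F\cap\T:\pi Cd=\pi y\}\big)=0.
\end{equation}
Set $F':=\Phi(w,d)$ and $G':=\Tan(K,y)$. Then $G'\supset G$, and the dual of $G'$ contains the positive vector $\lambda(w,d)$. By \eqref{fibre}, $F'-F'$ lies in $\{D\in L:Dd\in W\}$, which is a proper subspace of $L$ because $d\notin Z$. Hence $\dim F'<\dim F$. It remains to check that $(F',G')$ is admissible.

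Condition (A1) is part of \eqref{open}. For (A3), note that $s':=\dim\lin G'\leq j<q$ by the choice of $w_0$. By \eqref{fibre} and $E\perp W$, the set $F'\cap\T$ lies in the set appearing in \eqref{slice}. So it is $\Hs^{q-s'}$-null.

For (A2), let $C\in F'$ and $e\in\R^n$. For each $\eps>0$ there is $T_\eps\in F\cap\T$ with
\begin{equation}\label{Teps}
(C-T_\eps)(d+\eps e)\in G.
\end{equation}
Since $y-Cd\in G$, this gives
\[
\eps(C-T_\eps)e\in T_\eps d+G-y\subset K-y\subset G'.
\]
Let $T\in F\cap\T$ be a cluster point of $T_\eps$ as $\eps\downarrow0$. Then $(C-T)e\in G'$. Moreover, \eqref{Teps} yields $(C-T)d\in G$, so $y\in Td+G$ and $T\in F'$. Thus $Ce\in(F'\cap\T)e+G'$.

For (A4), by Lemma \ref{thin}(iii) it suffices to show that, for each $e\in\R^n$,
\begin{equation}\label{blow}
\big(K(d+\eps e)-y\big)/\eps\ \longrightarrow\ F'e+G'\qquad\text{as }\eps\downarrow0 .
\end{equation}
The points of the set on the left are those of the form
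\[
z_\eps=(C_\eps d+g_\eps-y)/\eps+C_\eps e,\qquad C_\eps\in F,\ g_\eps\in G,
\]
and the first summand always lies in $G'$. Suppose that $z_\eps\to z$ along a sequence. Passing to a subsequence, we may assume $C_\eps\to C$. Then $z-Ce\in G'$ and $C_\eps d+g_\eps\to y$, so $C\in F'$ and $z\in F'e+G'$.

Conversely, let $C\in F'$, $y_1\in K$ and $t>0$. Write $y=Cd+g$ and $y_1=C_1d+g_1$, with $C_1\in F$ and $g,g_1\in G$. For $\eps\leq1/t$, take $(C_\eps,g_\eps)=(1-\eps t)(C,g)+\eps t(C_1,g_1)$. Then $z_\eps\to Ce+t(y_1-y)$. These limits are dense in $F'e+G'$, and \eqref{blow} follows.
\end{proof}

Lemma \ref{descent} requires one direction $d$ that works for a whole open set of points $w$. The next lemma obtains such a direction from a single omitted scenario. Its proof is in the spirit of results on the propagation of singularities of semiconvex functions \cite{ACS}.

\begin{lemma}[Persistence of omitted scenarios]\label{persist}
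Let $(F,G)$ be admissible, $\hat\lambda\in\ri G^*$ and $\hat d\notin Z$. Suppose that $\hat C$ minimizes $\hat\lambda^{\top}C\hat d$ over $F$ and that $\hat C^{\top}\hat\lambda\notin(F\cap\T)^{\top}\hat\lambda$. Then \eqref{open} holds for some $d\notin Z$ and some nonempty open set $O\subset\R^m$.
\end{lemma}

\begin{proof}
Let $\kappa:=1+\max_{C\in F}\|C\|^2$, with the operator norm, and define the continuous function
\[
f(w,d):=\tfrac{\kappa}{2}\|d\|^2-\tfrac12\dist(w,K(d))^2
=\max_{C\in F}\left\{\tfrac{\kappa}{2}\|d\|^2-\tfrac12\dist(w-Cd,G)^2\right\}.
\]
The expression in braces is continuously differentiable. As a function of $d$, it is a supremum over $g\in G$ of quadratics with Hessian $\kappa I-C^{\top}C$. Hence it is strongly convex with modulus one, and so is $f(w,\cdot)$. The maximum is attained exactly on the convex set $\Phi(w,d)$. The formula for the gradient of a squared distance and Danskin's theorem now give
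\begin{equation}\label{danskin}
\begin{aligned}
\nabla_wf(w,d)&=\lambda(w,d),\\
\partial_df(w,d)&=\{\kappa d-C^{\top}\lambda(w,d):C\in\Phi(w,d)\}.
\end{aligned}
\end{equation}
The map $\partial_df$ is locally bounded and has a closed graph, so it is upper semicontinuous.

For $p\in\R^n$, let $\delta(w,p)$ be the minimizer of $f(w,d)-p^{\top}d$ over $d\in\R^n$. By uniform strong convexity, $\delta$ is well defined and continuous. Hence
\[
Q(w,p):=\partial_df(w,\delta(w,p))
\]
is an upper semicontinuous map with compact convex values, and $p\in Q(w,p)$.

Let $\Omega$ be the set of pairs $(w,p)$ for which $d=\delta(w,p)$ and $\lambda=\lambda(w,d)$ satisfy
\begin{equation}\label{bad}
d\notin Z,\qquad\lambda\in\ri G^*,\qquad\kappa d-p\notin(F\cap\T)^{\top}\lambda .
\end{equation}
This set is open, since $Z$ is closed, $\ri G^*$ is open in $G^*$, and $F\cap\T$ is compact. By \eqref{lift} and \eqref{danskin}, it contains $(\hat C\hat d-\hat\lambda,\ \kappa\hat d-\hat C^{\top}\hat\lambda)$. Lemma \ref{tools}(c) provides a point $(w_0,p_0)\in\Omega$ at which $Q$ is continuous. Put
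\[
d_0:=\delta(w_0,p_0),\qquad Q_0:=Q(w_0,p_0),\qquad V:=\spn(Q_0-Q_0).
\]

Let $d_w$ be the minimizer of $f(w,d)-p_0^{\top}d$ over $d\in d_0+V$. It depends continuously on $w$, and $d_{w_0}=d_0$. By optimality, there is $p_w\in\partial_df(w,d_w)$ with $p_w-p_0\in V^{\perp}$. As $w\to w_0$, the vectors $p_w$ stay bounded and their cluster points lie in $Q_0\cap(p_0+V^{\perp})=\{p_0\}$. So $p_w\to p_0$. Since $\delta(w,p_w)=d_w$, the continuity of $Q$ at $(w_0,p_0)$ shows that
\[
\partial_df(w,d_w)=Q(w,p_w)\longrightarrow Q_0
\]
in the Hausdorff metric.

Fix $\overline{p}\in\ri Q_0$ and $\gamma>0$ such that $\overline{p}+2\gamma(\B_n\cap V)\subset Q_0$. There is an open ball $O$ about $w_0$ such that every $w\in O$ satisfies $(w,p_w)\in\Omega$ and
\[
\max\{p^{\top}v:p\in\partial_df(w,d_w)\}\geq\overline{p}^{\top}v+\gamma\|v\|\qquad\text{for all }v\in V.
\]

We now show that $d_w$ is constant on $O$. For $w,w'\in O$ and $v:=d_{w'}-d_w\in V$, the subgradient inequality gives
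\begin{align*}
f(w,d_{w'})-f(w,d_w)&\geq\overline{p}^{\top}v+\gamma\|v\|,\\
f(w',d_w)-f(w',d_{w'})&\geq-\overline{p}^{\top}v+\gamma\|v\|.
\end{align*}
Add these inequalities and use the first formula in \eqref{danskin}. With $w(t)=w+t(w'-w)$, we get
\[
2\gamma\|d_{w'}-d_w\|\leq\int_0^1\big[\lambda(w(t),d_w)-\lambda(w(t),d_{w'})\big]^{\top}(w'-w)\,dt .
\]
The term in square brackets tends to zero, uniformly in $t$, as $w'\to w$. So the map $w\mapsto d_w$ has derivative zero at every point of $O$, and $d_w=d_0$ on $O$.

Finally, let $w\in O$. By \eqref{danskin}, $\kappa d_0-p_w=C^{\top}\lambda(w,d_0)$ for some $C\in\Phi(w,d_0)$. As $(w,p_w)\in\Omega$, the conditions \eqref{bad} show that $d_0\notin Z$, $\lambda(w,d_0)\in\ri G^*$ and $C\notin\T$. This is \eqref{open} with $d=d_0$.
\end{proof}

We are now ready to prove the lower bound.

\begin{theorem}[Dimension of test sets]\label{main}
Let $\U\subset\R^{m\times n}$ be a compact convex set of dimension $k\geq1$, and let $q=\tau(\U)$. Then every closed test set $\T\neq\U$ satisfies $\Hs^q(\T)>0$. Moreover, if $k\leq q$, then $\U$ is the only closed test set.
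\end{theorem}

\begin{proof}
Test sets are nonempty, so we may assume $q\geq1$. Suppose that $\T\neq\U$ is a closed test set with $\Hs^q(\T)=0$. By \eqref{dom}, each point of $\U d+\R^m_+$ has the form $Td+g$ with $T\in\T$ and $g\geqq0$. If this point minimizes a positive functional, then $g=0$. Hence
\begin{equation}\label{front}
\Fr(\U d+\R^m_+)\subset\T d\qquad\text{for all }d\in\R^n.
\end{equation}
By Lemma \ref{thin}(i), the pair $(\U,\R^m_+)$ is therefore admissible. Choose an admissible pair $(F,G)$ with $\dim F$ minimal. By Lemma \ref{descent}, condition \eqref{open} fails for every $d\notin Z$ and every nonempty open set $O$.

Conditions (A1) and (A2) show that $F$ has points both outside and inside $\T$, so $L\neq\{0\}$. Let $c:=n-\dim Z$. Each nonzero $D\in L$ induces a linear map $\widetilde D:\R^n/Z\to\R^m/W$, and
\begin{equation}\label{chain}
q\leq\tau(D)\leq\rank D\leq\dim(\rge D+W)=s+\rank\widetilde D\leq s+c.
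\end{equation}
In particular, $c\geq q-s\geq1$. Fix $\lambda\in\ri G^*$ and put $P:=F^{\top}\lambda$.

\smallskip
\emph{Step 1: the affine hull of $P$ is parallel to $Z^{\perp}$.} We must show that $\lambda\perp Ld$ holds exactly for $d\in Z$. It holds for $d\in Z$ because $\lambda\perp W$. Suppose that it holds for some $d\notin Z$. Let $R:=Ld+W$ and
\[
O:=\{Cd+z-\mu:\ C\in(\ri F)\setminus\T,\ z\in W,\ \mu\in R^{\perp}\cap\ri G^*\}.
\]
By (A1) and the closedness of $\T$, the points $Cd+z$ fill a nonempty open subset of a translate of $R$. The vectors $\mu$ fill an open subset of $R^{\perp}$ containing $\lambda$. So $O$ is nonempty and open in $\R^m$. For each such $\mu$, the function $C\mapsto\mu^{\top}Cd$ is constant on $F$. Thus \eqref{lift} yields \eqref{open}, a contradiction.

\smallskip
\emph{Step 2: $c=q-s$.} By Step 1, each point of $\rbd P$ minimizes $p\mapsto p^{\top}d$ over $P$ for some nonzero $d\in Z^{\perp}$. Since \eqref{open} fails, Lemma \ref{persist} gives
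\[
\rbd P\subset(F\cap\T)^{\top}\lambda .
\]
As $\dim P=c$, we have $\Hs^{c-1}(\rbd P)>0$, and so $\Hs^{c-1}(F\cap\T)>0$. Comparing with (A3), we obtain $c\leq q-s$.

Equality therefore holds throughout \eqref{chain}. For every nonzero $D\in L$, this means that
\begin{equation}\label{equal}
\rge D\cap\R^m_+=\{0\},\qquad W\subset\rge D,\qquad Dd\notin W\ \text{ for all }d\notin Z .
\end{equation}

\emph{Step 3: \eqref{equal} contradicts {\rm(A4)}.} The set $\{C\in F:C^{\top}\lambda\in\rbd P\}$ is mapped linearly onto $\rbd P$, so it is not $\Hs^{c-1}$-null. By Lemma \ref{tools}(d), it contains a matrix $C_0$ for which $L':=\lin\Tan(F,C_0)$ has dimension at least $c-1$. Choose $d\notin Z$ such that $C_0$ minimizes $\lambda^{\top}Cd$ over $F$.

The cone $G':=\Tan(K(d),C_0d)$ is thin, and its dual contains $\lambda>0$. It contains the subspace $L'd+W$, whose dimension is $\dim L'+s\geq q-1$ by the last property in \eqref{equal}. By the second property, each vector of $Ld+W$ lies in the range of a nonzero element of $L$. By the first, $(Ld+W)\cap\R^m_+=\{0\}$. Lemma \ref{tools}(a) thus provides a positive vector $\mu$ orthogonal to $Ld+W$, and Lemma \ref{thin}(iv) shows that $\mu\in(G')^*$.

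Consequently $C_0d$ minimizes $\mu^{\top}y$ over $K(d)$, and so do all points of $Fd+W$. But, by \eqref{equal},
\[
\dim(Fd+W)=\dim L+s\geq\dim P+s=q,
\]
which contradicts (A4) and Lemma \ref{thin}(ii). This proves the first assertion.

\smallskip
For the second assertion, let $\T\neq\U$ be a closed test set. It omits some $C\in\ri\U$. Applying \eqref{dom} to $C$, we see that
\begin{equation}\label{mp}
\text{for each }d\in\R^n\text{ there is a nonzero }D\in\spn(\U-\U)\text{ with }Dd\leqq0 .
\end{equation}
From any scenario we can move in the direction $D$ until we reach $\rbd\U$. Hence \eqref{mp} implies, by Lemma \ref{test}, that $\rbd\U$ is a test set. It is $\Hs^k$-null, so the first assertion forces $q<k$.
\end{proof}

In particular, some direction of the form used in \eqref{rankone} is needed for a finite test to exist, whatever the shape and dimension of the uncertainty set.

\begin{corollary}
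Suppose that a compact convex set $\U$ of dimension at least one has a closed test set $\T$ with $\Hs^1(\T)=0$, for instance a finite one. Then two scenarios in $\U$ differ by a nonzero matrix $uv^{\top}$ with $u\in\R^m_+$.
\end{corollary}

\begin{proof}
Here $\T\neq\U$ and $\Hs^q(\T)=0$ for all $q\geq1$. So $\tau(\U)=0$ by Theorem \ref{main}.
\end{proof}

\section{Classes of Uncertainty Sets with Optimal Tests}\label{sec:4}

In this section we exhibit test sets of least dimension and show that Theorem \ref{main} is sharp. We start with polytopes, for which the least dimension also determines the size of approximate tests.

\subsection{Polytopic objective data uncertainty}

Let $\U$ be a polytope. Its \emph{$j$-skeleton} is the union of its faces of dimension at most $j$. Define
\[
\sigma(\U):=\max_{\|d\|=1,\ \lambda>0}\ \dim\,\operatorname{argmin}\{\lambda^{\top}y:y\in\U d\}.
\]
For $\eps>0$, we call a finite set $\mathcal{S}\subset\U$ an \emph{$\eps$-test} if the following holds for all $\overline{C}$, $X$ and $\overline{x}\in X$. Whenever $\overline{x}$ is weakly efficient for every $(P_S)$ with $S\in\mathcal{S}$, there are no $C\in\U$ and $x\in X$ with
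\[
(\overline{C}+C)(x-\overline{x})<-\eps\|x-\overline{x}\|\one .
\]

\begin{theorem}[Optimal tests for polytopes]\label{poly}
Let $\U$ be a polytope of dimension $k\geq1$, and let $\sigma=\sigma(\U)$. Then:
\begin{itemize}
\item[\rm(i)] the $\sigma$-skeleton of $\U$ is a test set, and $\Hs^{\sigma}(\T)>0$ for every closed test set $\T$;
\item[\rm(ii)] $\sigma\geq\min\{k,\tau(\U)\}$;
\item[\rm(iii)] the least size of an $\eps$-test is $\Theta(\eps^{-\sigma})$ as $\eps\downarrow0$, with constants depending on $\U$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Given $C_0\in\U$ and $d\in\R^n$, choose an efficient point $y\leqq C_0d$ of the polytope $\U d$. Each efficient point of a polytope minimizes some positive functional $\lambda$ over it (Isermann's theorem; see \cite{Eh}). Let $F$ be the face of $\U$ on which $\lambda^{\top}Cd$ is minimal, so that $y\in Fd$ and $\dim Fd\leq\sigma$. Let $T$ be a vertex of $\{C\in F:Cd=y\}$, and let $F_T$ be the face of $F$ with $T\in\ri F_T$. Because $T$ is a vertex, $C\mapsto Cd$ is injective on $F_T$. So $\dim F_T\leq\sigma$, and the $\sigma$-skeleton satisfies \eqref{dom}. The second statement follows from \eqref{front}, which holds for every closed test set.

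(ii) If $\sigma<k$, then the $\sigma$-skeleton is a proper closed test set, and Theorem \ref{main} gives $\sigma\geq\tau(\U)$.

(iii) The $\sigma$-skeleton has an $\eps$-net $\mathcal{S}$, in the operator norm, with $O(\eps^{-\sigma})$ points. By (i), for all $C\in\U$ and $d\in\R^n$ some $S\in\mathcal{S}$ satisfies $Sd\leqq Cd+\eps\|d\|\one$. So $\mathcal{S}$ is an $\eps$-test.

Conversely, let $\mathcal{S}$ be an $\eps$-test. Fix $d$ and $\lambda$ attaining $\sigma$, and let $Y$ be the corresponding $\sigma$-dimensional face of $\U d$. For $y\in Y$, take $X=[0,d]$, $\overline{x}=0$ and $\overline{C}$ with $\overline{C}d=-y-2\eps\one$. Then some $S\in\mathcal{S}$ satisfies $Sd<y+2\eps\one$. Also $\lambda^{\top}(Sd-y)\geq0$. Hence $(Sd-y)/\eps$ lies in the bounded set $\{z:z\leqq2\cdot\one,\ \lambda^{\top}z\geq0\}$. Thus $Y$ is covered by $|\mathcal{S}|$ balls of radius $O(\eps)$, and $|\mathcal{S}|$ is at least a positive constant times $\eps^{-\sigma}$.
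\end{proof}

\subsection{Rank-$r$ factor uncertainty}

We now replace the vector $u$ in \eqref{rankone} by a matrix. Consider
\begin{equation}\label{factor}
\U=\{UM:M\in\mathcal{P}\},
\end{equation}
where $U\in\R^{m\times r}$ has rank $r\geq1$ and $\mathcal{P}\subset\R^{r\times n}$ is a polytope of dimension $k\geq1$.

\begin{theorem}[Sharpness at every rank]\label{sharp}
Let $\U$ be as in \eqref{factor}. Then the $\tau(U)$-skeleton of $\U$ is a test set. If any two distinct elements of $\mathcal{P}$ differ by a matrix of rank $r$, then $\tau(\U)=\tau(U)$, and the least Hausdorff dimension of a closed test set is exactly $\min\{k,\tau(U)\}$.
\end{theorem}

\begin{proof}
Two minimizers of $\lambda^{\top}y$ over $\U d$ differ by an element of $\rge U\cap\lambda^{\perp}$. So $\sigma(\U)\leq\min\{k,\tau(U)\}$ by \eqref{tau}, and the first assertion follows from Theorem \ref{poly}(i). If $M-M'$ has rank $r$, then $U(M-M')$ has the same range as $U$. Under the additional assumption we thus have $\tau(\U)=\tau(U)$, and Theorem \ref{poly}(i),(ii) completes the proof.
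\end{proof}

For $r=k=1$ and $U=u\in\R^m_+$, the skeleton consists of the two endpoints, which is the reduction in \cite[Theorem 7]{GJLV}. The next example shows that the sign condition can account for exactly one dimension at every rank.

\begin{example}[The cost of rank and sign]
Let $k,r\geq1$, $n=kr$ and
\[
\mathcal{P}=\{(\xi_1I_r\ \cdots\ \xi_kI_r):\xi\in[0,1]^k\}.
\]
Distinct elements of $\mathcal{P}$ differ by a matrix of rank $r$. Consider the two factors
\[
U_+=\begin{pmatrix}I_r\\ \one^{\top}\end{pmatrix}\qquad\text{and}\qquad U_-=\begin{pmatrix}I_r\\ -\one^{\top}\end{pmatrix}.
\]
The columns of $U_+$ are non-negative, so $\tau(U_+)=r-1$. The range of $U_-$ is orthogonal to a positive vector, so $\tau(U_-)=r$. The least dimensions of closed test sets are therefore $\min\{k,r-1\}$ and $\min\{k,r\}$, respectively. In particular, the dimension $\min\{k,q\}$ is attained for all $k\geq1$ and $q\geq0$.
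\end{example}

\subsection{Uncertainty sets tested on their boundary}

The relative boundary is a natural candidate for a test set when $\U$ is curved, for example an ellipsoid. The end of the proof of Theorem \ref{main} shows that it is a test set exactly when \eqref{mp} holds. This condition depends only on the space of directions of $\U$, and so we obtain a statement in linear algebra.

\begin{corollary}[Ordered local linear dependence]\label{lld}
Let $L\subset\R^{m\times n}$ be a linear space of dimension $k\geq1$. Suppose that for each $d\in\R^n$ there is a nonzero $D\in L$ with $Dd\leqq0$. Then $L$ contains a nonzero matrix of rank less than $k$, or a matrix of rank $k$ whose range contains a nonzero non-negative vector.
\end{corollary}

\begin{proof}
The unit ball $\U$ of $L$ satisfies \eqref{mp}, so $\rbd\U$ is a proper closed test set. Theorem \ref{main} gives $\tau(\U)<k$.
\end{proof}

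If each $d$ is annihilated by a nonzero $D\in L$, we may apply the corollary to the space of matrices $\binom{D}{-D}$, $D\in L$. Their ranges contain no nonzero non-negative vector, so we recover the theorem of Bre\v{s}ar and \v{S}emrl for real matrices. With inequalities in place of equations, rank $k$ does occur.

\begin{example}[A boundary test with $k$ parameters and rank $k$]
Let $n=k$ and $m\geq2k-1$. Take $a_1,\ldots,a_m\in\R^k$ such that any $k$ of them are linearly independent. For $\xi\in\R^k$, let $D(\xi)$ be the matrix whose $i$th row is $(a_i^{\top}\xi)a_i^{\top}$. If $\xi\neq0$, at most $k-1$ rows vanish, so $\rank D(\xi)=k$. The vector $D(\xi)\xi$ has entries $(a_i^{\top}\xi)^2$, so $\tau(D(\xi))=k-1$.

Let $\U$ be the image under $D$ of any compact convex set with nonempty interior in $\R^k$. Since $D(-d)d\leqq0$ for every $d$, condition \eqref{mp} holds. Thus $\rbd\U$ is a test set, and its dimension $k-1$ is the least possible by Theorem \ref{main}.
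\end{example}

Finally, we note two limits on the scope of these results. Theorem \ref{main} depends on the \emph{least} trade-off rank among the directions of $\U$, so it gives no information once a single direction of the form used in \eqref{rankone} is present. For polytopes, Theorem \ref{poly}(i) still identifies the least dimension in that case. Also, the bounds concern sets of scenarios chosen independently of $X$ and $\overline{x}$, as in \cite{GJLV}. They are not lower bounds on the running time of algorithms that select scenarios after seeing the feasible set and the candidate solution.

\end{document}
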